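\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\R}{R_{\phi}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Scan}{\ensuremath{\mathsf{Scan}}}
\newcommand{\Core}{\ensuremath{\mathsf{ScanMCCore}}}
\newcommand{\Main}{\ensuremath{\mathsf{ScanMC}}}

\title{On Exact Cell-Counting in Hashing-Based\\ Approximate DNF-Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting the solutions of a DNF formula is a basic problem in probabilistic
reasoning. It is \#P-complete, but has a fully polynomial randomized
approximation scheme (FPRAS). Meel, Shrotri and Vardi showed that universal
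hashing yields an FPRAS with running time $\tilde O(mn\log(1/\delta)/\eps^2)$,
for $m$ cubes, $n$ variables, tolerance $\eps$ and failure probability $\delta$.
Their proof estimates the count in each cell stochastically, searches a nested
family of cells, and builds on the analysis of $\mathsf{ApproxMC2}$. We give a
short, self-contained proof of this result, using a simpler algorithm that needs
none of the three. The main observation is that the Karp--Luby test for ``the
first cube satisfied by an assignment'' is cheap on average if it scans the
cubes \emph{downward from the current one}, because the scan lengths telescope.
Cells can therefore be counted exactly, and the analysis reduces to Markov's
inequality, Chebyshev's inequality and taking a median. The algorithm handles
cubes of arbitrary widths and takes $O(mn\log(2/\delta)/\eps^2)$ time on a RAM
in the worst case, matching the best known hashing-based bound.
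\end{abstract}

\section{Introduction}\label{sec:intro}

The DNF-counting problem, \#DNF, asks for the number of assignments that satisfy
a formula in disjunctive normal form. It arises, for instance, in query
evaluation over probabilistic databases~\cite{DS07} and in network
reliability~\cite{KL83}. Since the exact problem is \#P-complete~\cite{Val79},
one usually settles for an estimate that is within a factor $1+\eps$ of the
count with probability at least $1-\delta$.

Two of the main approaches to such estimates are Monte Carlo sampling and
hashing. Sampling gives the running time $O(mn\log(1/\delta)/\eps^2)$ of Karp,
Luby and Madras~\cite{KLM89} for $m$ cubes over $n$ variables. A hashing-based
counter cuts the space into cells with a random 2-universal hash function,
counts the solutions in one cell, and multiplies by the number of cells. Meel,
Shrotri and Vardi~\cite{MSV17} proved that this approach matches sampling up to
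polylogarithmic factors, and later removed those factors~\cite{MSV19}.

Their algorithm hashes pairs $(x,i)$ in which the assignment $x$ satisfies the
$i$th cube. A pair counts as a solution if $x$ satisfies no earlier cube.
Deciding this can take $m-1$ cube tests, and a cell may contain about $m/\eps^2$
pairs, so exact counting appears to cost an extra factor of $m$. To avoid that
factor, they run a Monte Carlo estimator inside the cell. This suggests a
question: \emph{Can a hashing-based counter reach the same running time while
counting its cells exactly?}

We show that it can. It suffices to test the earlier cubes in the order
$i-1,i-2,\dots$ and to stop at the first one that $x$ satisfies. For a fixed
$x$, the scans from different pairs $(x,i)$ never overlap, so together they make
at most $m$ tests. The counter then processes cells of size $1,2,4,\dots$ until
a fixed budget of tests runs out, and uses the last cell that it finished.

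This proves the main result of~\cite{MSV17} in the following form
(Theorems~\ref{thm:correct} and~\ref{thm:time}). \emph{For every DNF formula and
all $\eps,\delta\in(0,1)$, a hashing-based algorithm returns an estimate within
a factor $1+\eps$ of the count with probability at least $1-\delta$, in
worst-case time $O(mn\log(2/\delta)/\eps^2)$ on a RAM.} Its only random choices
are hash functions from a 2-universal XOR family. The time bound is not new;
the contribution is the proof. We keep the hash family and the hashed space
of~\cite{MSV17} but simplify the algorithm, so ours is not an analysis of their
pseudocode. None of their lemmas is assumed.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:related} reviews
earlier work. Section~\ref{sec:counter} builds the counter,
Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:conclusion}
concludes. The Appendix contains all proofs.

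\section{Preliminaries}\label{sec:prelim}

\subsection*{DNF Formulas and Counting}
Let $\phi=C_1\lor\dots\lor C_m$ be a formula over $n\ge1$ variables. Each
\emph{cube} $C_i$ is a conjunction of $w_i$ distinct literals, and $w_i$ is its
\emph{width}. We write $x\models C_i$ if $x\in\{0,1\}^n$ satisfies $C_i$, and
$\R$ for the set of assignments that satisfy $\phi$. A number $c$ is an
\emph{$\eps$-approximation} if $|\R|/(1+\eps)\le c\le(1+\eps)|\R|$.

Time is measured on a RAM in which operations on indices, counters and pointers,
and fair coin flips, have unit cost. Assignments and other long strings are
processed bit by bit, so testing whether $x\models C_i$ takes $O(n)$ time.

In $O(mn)$ time we can delete contradictory cubes, delete duplicates by radix
sort, and order the rest by width. If no cube remains, the count is $0$. From
now on, therefore, the cubes are satisfiable and distinct, $1\le m\le3^n$, and
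$w_1\le\dots\le w_m$.

\subsection*{Hash Functions}
Vectors and matrices are over $\mathbb F_2$, with addition written $\oplus$. The
\emph{cells} of a function $h:\{0,1\}^q\to\{0,1\}^p$ are the $2^p$ sets
$h^{-1}(y)$. A random $h$ is \emph{2-universal}~\cite{CW77} if each $h(z)$ is
uniform and $\Pr[h(z)=h(z')]\le2^{-p}$ whenever $z\ne z'$.

\section{Related Work}\label{sec:related}

Karp and Luby~\cite{KL83} gave the first FPRAS for \#DNF. The space of pairs
$(x,i)$, and the choice of one pair to represent each solution, are theirs.
Karp, Luby and Madras~\cite{KLM89} saved a factor of $m$ by testing random cubes
until one is satisfied and using the geometric waiting time as an estimator. We
borrow their idea of stopping after a fixed total number of tests. More recent
sampling-based counters come from streaming algorithms~\cite{MVC21,SAC23}, at
the price of additional logarithmic factors.

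The work closest to our scan is that of Burkhardt, Harris and
Schmitt~\cite{BHS26}. Their Monte Carlo counter reuses one partly random order
of the cubes and abandons each scan at a random cutoff. Its expected time is
$O(mw\log(2/p)\log(1/\delta)/\eps^2)$, where $w$ is the average width and
$p\in[1/m,1]$ measures the overlap of the cubes. Our scan is deterministic. The
telescoping behind it is a finite form of the return-time argument of
Kac~\cite{Kac47}; we know of no earlier use of it for \#DNF.

\subsection{Hashing-Based Counters}
Approximate counting by hashing goes back to Stockmeyer~\cite{Sto83}.
Chakraborty, Meel and Vardi developed it into $\mathsf{ApproxMC}$~\cite{CMV13}
and $\mathsf{ApproxMC2}$~\cite{CMV16}, and showed that the latter is an FPRAS
for \#DNF. The faster counter of~\cite{MSV17} introduced Row-Echelon hash
functions and Symbolic Hashing, both of which we use. Its proof has three
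further parts.
\begin{enumerate}
\item \emph{Stochastic cell counts.} It computes the moments of a sum of
geometric variables over a random cell, and applies the Chebyshev and
Paley--Zygmund inequalities. Our cell count is a sum of indicators.
\item \emph{Nested cells.} To allow binary search for the cell size, it builds
nested cells and row-reduces the hash matrix at each probe. We draw a fresh hash
function for each size and need no relation between the cells.
\item \emph{The analysis of $\mathsf{ApproxMC2}$.} It takes from~\cite{CMV16} a
case analysis of where the search can stop. We sum one geometric series, as is
common in distinct-element estimation~\cite{GT01,BJKST02}.
\end{enumerate}
The follow-up~\cite{MSV19} removes the polylogarithmic factors by changing the
search procedure. Moving from small cells to large ones, as we do, is the idea
of its reverse search.

\section{A Hashing-Based DNF Counter with Exact Cell Counts}\label{sec:counter}

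We first recall the hash family and the space to which it is applied. We then
describe the scan, which is the new ingredient, and assemble the algorithm.

\subsection{Row-Echelon Cells}
Fix $0\le d\le q$ and split each $z\in\{0,1\}^q$ as $z=(u,v)$, where $v$ is the
last $d$ bits. A Row-Echelon hash function~\cite{MSV17} is
\[
h(u,v)=u\oplus Dv\oplus b,
\]
where $D\in\{0,1\}^{(q-d)\times d}$ and $b\in\{0,1\}^{q-d}$ are uniform and
independent. It has $2^{q-d}$ cells, and the one we use is
\[
h^{-1}(0)=\{(Dv\oplus b,\,v): v\in\{0,1\}^d\}.
\]

\begin{lemma}\label{lem:hash}
For all $z\ne z'$ in $\{0,1\}^q$ and all $y\in\{0,1\}^{q-d}$, we have
$\Pr[h(z)=y]=2^{d-q}$ and $\Pr[h(z)=h(z')=y]\le2^{2(d-q)}$. In particular, $h$
is 2-universal.
\end{lemma}

\subsection{The Space of Pairs}
As in~\cite{MSV17}, we hash the Karp--Luby space
$U'=\{(x,i):x\models C_i\}$. Let $N=|U'|=\sum_i2^{n-w_i}$ and
$q=\lceil\log_2N\rceil$. Since $N\le m2^n\le6^n$, we have $q=O(n)$. We name the
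pairs by $q$-bit strings, and call the unused strings \emph{padding}. Kraft's
construction of prefix codes~\cite{Kra49} does this for arbitrary widths.

\begin{lemma}\label{lem:code}
There is an injection $U'\to\{0,1\}^q$ that leaves fewer than $m|\R|$ padding
strings. After $O(mn)$ preprocessing time, any string can be decoded to its
pair, or recognized as padding, in $O(n)$ time.
\end{lemma}

\subsection{Exact Cell-Counting}
Procedure $\Scan$ (Algorithm~\ref{alg:scan}) accepts a pair $(x,i)$ if $C_i$ is
the first cube that $x$ satisfies. It accounts for its work in \emph{steps}.

\begin{algorithm}[ht]
\caption{$\Scan(z)$}\label{alg:scan}
\begin{algorithmic}[1]
\If{$z$ is padding} spend one step and \Return $0$
\EndIf
\State $(x,i)\gets$ the pair named by $z$
\Repeat
  \State spend one step; $i\gets i-1$
\Until{$i=0$ or $x\models C_i$}
\State \Return $1$ if $i=0$, and $0$ otherwise
\end{algorithmic}
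\end{algorithm}

Let $S=\{z\in\{0,1\}^q:\Scan(z)=1\}$, and let $\cost(z)\ge1$ be the number of
steps that $\Scan(z)$ spends.

\begin{lemma}\label{lem:scan}
$|S|=|\R|$ and $\sum_{z\in\{0,1\}^q}\cost(z)\le2m|\R|$.
\end{lemma}

The direction of the scan matters. Suppose that $x$ satisfies exactly the last
$m/2$ cubes. Scanning upward from $C_1$ would take about $m^2/4$ tests over the
pairs of $x$. Scanning downward, the first of these pairs costs $m/2+1$ steps
and each of the others costs one.

\subsection{The Full Algorithm}
Round $d$ of $\Core$ (Algorithm~\ref{alg:core}) counts the elements of $S$ in a
random cell of size $2^d$ and multiplies by the number of cells. All rounds
share a budget of $B$ steps. If $\Scan$ attempts a $(B+1)$st step, $\Core$ stops
at once and returns the current value of \emph{estimate}, which comes from the
last completed round. The counter $\Main$ (Algorithm~\ref{alg:main}) amplifies
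the confidence by the usual median argument~\cite{JVV86}.

\begin{algorithm}[ht]
\caption{$\Core(\phi,B)$, interrupted if it needs more than $B$ steps}
\label{alg:core}
\begin{algorithmic}[1]
\State $\mathit{estimate}\gets0$
\For{$d=0,1,\dots,q$}
  \State draw a Row-Echelon hash function $h_d:\{0,1\}^q\to\{0,1\}^{q-d}$
  \State $\mathit{count}\gets\sum_{z\in h_d^{-1}(0)}\Scan(z)$
  \State $\mathit{estimate}\gets2^{q-d}\cdot\mathit{count}$
\EndFor
\State \Return $\mathit{estimate}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Main(\phi,\eps,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State preprocess $\phi$ as in Section~\ref{sec:prelim} and
Lemma~\ref{lem:code}; \Return $0$ if no cube remains
\State $B\gets\lceil4096\,m/\eps^2\rceil$; \ $t\gets\lceil8\ln(1/\delta)\rceil$
\State \Return a median of $t$ independent runs of $\Core(\phi,B)$
\end{algorithmic}
\end{algorithm}

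\section{Analysis}\label{sec:analysis}

Throughout, $\phi$ is any DNF formula, and $\eps,\delta\in(0,1)$. The lemmas
refer to $\phi$ after preprocessing. Imagine that all of $h_0,\dots,h_q$ are
drawn before $\Core$ starts. For every round $d$, whether or not it is reached,
define its count, its cost and its expected count:
\[
X_d=|S\cap h_d^{-1}(0)|,\qquad
Y_d=\sum_{z\in h_d^{-1}(0)}\cost(z),\qquad
\mu_d=2^{d-q}|\R|.
\]
Call round $d$ \emph{bad} if $|X_d-\mu_d|>\eps\mu_d/2$.

\begin{lemma}\label{lem:round}
For $0\le d\le q$, we have $\E[Y_d]\le2m\mu_d$ and
$\Pr[\text{round $d$ is bad}]\le4/(\eps^2\mu_d)$.
\end{lemma}

Thus cost grows geometrically with $d$, while the bound on the error probability
falls geometrically. The budget suffices to reach the round at which $\mu_d$ is
of order $1/\eps^2$, and from that round on all estimates are likely to be
accurate.

\begin{lemma}\label{lem:core}
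If $B\ge4096\,m/\eps^2$, then $\Core(\phi,B)$ returns an $\eps$-approximation
with probability at least $3/4$.
\end{lemma}

\begin{theorem}\label{thm:correct}
The output $c$ of $\Main(\phi,\eps,\delta)$ satisfies
$\Pr\bigl[\,|\R|/(1+\eps)\le c\le(1+\eps)|\R|\,\bigr]\ge1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:time}
Every execution of $\Main(\phi,\eps,\delta)$ takes $O(mn\log(2/\delta)/\eps^2)$
time.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Stochastic cell counts were introduced to avoid the cost of deciding which pairs
represent solutions. With a downward scan, that cost is $O(m)$ cube tests per
solution, so the plain hashing estimator already attains the running time of
Karp, Luby and Madras. Neither nested cells nor the analysis of
$\mathsf{ApproxMC2}$ is needed. We have not optimized the constants or run
experiments, and it remains to be seen whether the scan also speeds up existing
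counters in practice.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Write $z=(u,v)$ and $z'=(u',v')$. For each $D$, exactly one $b$ gives $h(z)=y$.
So this event has probability $2^{d-q}$ and is independent of $D$. The event
$h(z)=h(z')$ says that $D(v\oplus v')=u\oplus u'$, and depends only on $D$. If
$v=v'$, it is impossible, because then $u\ne u'$. Otherwise $D(v\oplus v')$ is
uniform, and the event has probability $2^{d-q}$. Multiplying the two
probabilities gives the joint bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Read $q$-bit strings as integers, and cut $[0,N)$ into consecutive blocks of
lengths $2^{n-w_1}\ge\dots\ge2^{n-w_m}$. Block $i$ starts at a multiple of its
length, so it consists of a fixed prefix followed by $n-w_i$ arbitrary bits.
Take these bits as the values of the variables outside $C_i$. This matches block
$i$ with the pairs $(x,i)$. Computing the $m$ prefixes and storing them in a
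binary trie takes $O(mn)$ time, and one walk down the trie decodes a string or
shows that it lies in no block. There are $2^q-N<N$ padding strings, and
$N\le m|\R|$ because each solution occurs in at most $m$ pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Fix $x\in\R$. Let $i_1<\dots<i_k$ be the indices of the cubes that it satisfies,
and put $i_0=0$. The scan from $(x,i_j)$ stops at $i_{j-1}$. Hence it accepts if
and only if $j=1$, which gives $|S|=|\R|$. The pairs of $x$ together cost
\[
\sum_{j=1}^k(i_j-i_{j-1})=i_k\le m
\]
steps. So all pairs cost at most $m|\R|$, and by Lemma~\ref{lem:code} the
padding strings cost less than $m|\R|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Each string lies in $h_d^{-1}(0)$ with probability $2^{d-q}$, so
Lemma~\ref{lem:scan} gives $\E[Y_d]\le2m\mu_d$ and $\E[X_d]=\mu_d$. By
Lemma~\ref{lem:hash}, $X_d$ is a sum of indicators whose pairwise covariances
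are at most $0$. Hence $\V[X_d]\le\mu_d$, and Chebyshev's inequality bounds the
probability of a bad round by $\mu_d/(\eps\mu_d/2)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $s$ be the first round with $\mu_s\ge64/\eps^2$, or $s=q$ if there is none.
Since $\mu_0\le1$ and $\mu_d$ doubles in each round, $\mu_s<128/\eps^2$.

First, Lemma~\ref{lem:round} gives
\[
\E[Y_0+\dots+Y_s]\le2m\sum_{d\le s}\mu_d\le4m\mu_s\le B/8 .
\]
By Markov's inequality, round $s$ is completed with probability at least $7/8$.

Second, with probability at least $7/8$ no round $d\ge s$ is bad. If $s=q$ this
is certain, because the cell of round $q$ is the whole space and $X_q=\mu_q$. If
$s<q$, then $\mu_s\ge64/\eps^2$, and the probability that some round $d\ge s$ is
bad is at most
\[
\sum_{d\ge s}\frac4{\eps^2\mu_d}\le\frac8{\eps^2\mu_s}\le\frac18 .
\]

With probability at least $3/4$ both events hold. The output is then
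$2^{q-d}X_d$ for a round $d$ that is not bad, so it lies between
$(1-\eps/2)|\R|$ and $(1+\eps/2)|\R|$. Finally, $1-\eps/2\ge1/(1+\eps)$ for
$\eps\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
If no cube survives preprocessing, the output $0$ is exact. Otherwise the median
is an $\eps$-approximation unless at least $t/2$ runs fail. By
Lemma~\ref{lem:core}, the runs fail independently with probability at most $1/4$
each. Hoeffding's inequality~\cite{Hoe63} says that a sum of $t$ independent
indicators exceeds its mean by $\lambda t$ or more with probability at most
$e^{-2\lambda^2t}$. With $\lambda=1/4$, this is $e^{-t/8}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Preprocessing takes $O(mn)$ time. A run of $\Core$ spends at most $B$ steps of
$O(n)$ time each, and so visits at most $B+1$ strings. As in~\cite{MSV17}, we
list a cell by running through $v$ in Gray code order. Successive values of $v$
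differ in one bit, so $Dv\oplus b$ changes by one column of $D$. Each string is
thus generated and decoded in $O(n)$ time. Drawing $h_d$ and recording the
estimate take $O((d+1)n)$ time. For $d\ge1$ we charge this to round $d-1$, which
has spent at least $2^{d-1}\ge d$ steps. A run therefore takes
$O(nB)=O(mn/\eps^2)$ time. There are $t=O(\log(2/\delta))$ runs, and their
median is found with $O(t)$ comparisons~\cite{BFPRT73} of $O(n)$-bit integers.
\end{proof}

\end{document}
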